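# Tightness of Polynomial-Size LP Relaxations for Signed Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which patterns of attractive and repulsive edges admit a linear program (LP) of polynomial size that is tight for MAP inference, for all edge strengths and all singleton potentials. For classes of signed graphs closed under signed minors, we give a complete answer that needs no complexity assumption: such LPs exist if and only if the class excludes some planar signed graph. In every other such class, tight LPs need size $2^{\Omega(\sqrt n)}$ and tight semidefinite programs need size $2^{n^{\Omega(1)}}$. As a consequence, the stable set polytopes of an odd-minor-closed class have polynomial extension complexity if and only if the class excludes a planar graph. Our upper bound concerns the size of the LP, and we do not analyze the time needed to construct it.

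## 1 Introduction

Finding a most likely (MAP) configuration of a binary pairwise model is NP-hard, and a common approach is to solve an LP relaxation instead. Classical guarantees of tightness restrict either the graph, to have low treewidth, or the potentials, to be attractive. Weller, Rowland and Sontag (2016) gave a guarantee that combines both kinds of information. They showed that the triplet relaxation is tight whenever one variable meets every frustrated cycle, and for certain pastings of such models. Their condition depends only on the *signed graph*, which records whether each edge is attractive or repulsive.

We determine how far guarantees of this kind can go when any LP of polynomial size is allowed. For classes closed under signed minors, the only obstruction is a large planar grid in which both signs are available on every edge. The classes on the positive side may have unbounded treewidth, large clique minors, and arbitrarily many disjoint frustrated cycles that are highly connected to one another.

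The proof has three parts. We first remove the singleton potentials (§4). We next treat models drawn on a surface with every face balanced, where violated edges form curves. These curves can be generated by a dynamic program that lets them cross, because crossings are repaired by taking the sign of a height function (§5). Finally, we show that excluding a planar signed graph reduces every model to these cases and to pieces that are smaller by a constant factor (§6).

### 1.1 Related Work

For unsigned graphs, treewidth governs the complexity of inference (Chandrasekaran et al., 2008). In proper minor-closed classes it also governs the size of tight LPs (Aboulker et al., 2019). For signed graphs, Weller (2016) used a theorem of Guenin (2001) to characterize tightness of the triplet relaxation by an excluded odd $K_4$.

The closest work concerns stable sets, which arise when every edge is repulsive. Polynomial-size LPs are known for graphs with no odd $K_4$ minor (Gerards, 1989), and for graphs without two disjoint odd cycles (Conforti et al., 2022). They are also known when the genus and the number of disjoint odd cycles are both bounded (Conforti et al., 2020). Fiorini et al. (2025) gave a polynomial algorithm for a bounded number of disjoint odd cycles, and Choi et al. (2025) extended it to tree-like combinations of such graphs. Fiorini, Kober and McFarland (2026) conjecture that maximum weight stable set is tractable on an odd-minor-closed class exactly when the class excludes a planar graph. Corollary 3 proves the polyhedral counterpart of this conjecture.

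We borrow several ideas. Lemma 5 is a form of persistency (Hammer et al., 1984) and extends an observation of Conforti et al. (2020). Describing solutions by curves with prescribed homology comes from that paper and from Morell et al. (2021). Fiorini et al. (2025) combined such curves with dynamic programming along vortices. Those three papers work with a consistently oriented dual graph, which we do not have. The passage from dynamic programs to LPs follows Martin et al. (1990).

## 2 Preliminaries

### 2.1 Signed Graphs and Models

A signed graph $G=(V,E,\sigma)$ has *attractive* edges, with $\sigma_e=1$, and *repulsive* edges, with $\sigma_e=-1$. There are no loops, and two vertices are joined by at most one edge of each sign. The sign of a path or cycle is the product of its edge signs. A negative cycle is *frustrated*, and a graph with no frustrated cycle is *balanced*.

*Flipping* a vertex changes the signs of its incident edges. A *signed minor* is obtained by flipping, deleting vertices and edges, and contracting attractive edges. An ordinary graph $H$ is an *odd minor* of $G$ if it is a signed minor when all edges of both graphs are taken to be repulsive.

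A configuration $x\in\{\pm1\}^V$ *violates* $e=uv$ if $x_u\ne\sigma_ex_v$. Let $t_e(x)\in\{0,1\}$ indicate this event. A *model on $G$* has energy
$$\sum_v a_vx_v+\sum_e J_e\,t_e(x),\qquad a\in\mathbb R^V,\quad J\in\mathbb R_+^E,$$
and MAP inference minimizes the energy. Up to a constant, every binary pairwise model has this form. Two parallel edges represent a potential of unrestricted sign.

The *doubled grid* $\mathbb G_k$ is the $k\times k$ grid with each edge replaced by two edges of opposite signs. Every planar signed graph is a signed minor of some $\mathbb G_k$. Let $\gamma(G)$ be the largest $k$ such that $\mathbb G_k$ is a signed minor of $G$.

### 2.2 Tight Relaxations

Define
$$M(G)=\operatorname{conv}\{(x,t(x)):x\in\{\pm1\}^V\}+\big(\{0\}\times\mathbb R_+^E\big).$$
An LP, possibly with auxiliary variables, is *tight for $G$* if its feasible region projects onto $M(G)$. It then gives the exact minimum energy of every model on $G$. Conversely, any relaxation that is exact for all these models becomes tight in this sense once $t$ is allowed to increase.

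The *size* of an LP is its number of inequalities. Let $\mathrm{lp}(G)$ be the least size of a tight LP. Define $\mathrm{sdp}(G)$ in the same way for semidefinite programs, with size measured by the order of the matrix.

## 3 Main Results

**Theorem 1.** There are a function $f$ and a constant $c>0$ such that every signed graph $G$ with $n\ge2$ vertices and $\gamma(G)=k$ satisfies
$$\mathrm{lp}(G)\le n^{f(k)}.$$
If $k\ge1/c$, then also $\mathrm{lp}(G)\ge2^{ck}$ and $\mathrm{sdp}(G)\ge2^{k^c}$.

**Theorem 2.** Let $\mathcal C$ be a class of signed graphs closed under signed minors.

1. If $\mathcal C$ excludes some planar signed graph, then $\mathrm{lp}(G)\le n^{O_{\mathcal C}(1)}$ for every $G\in\mathcal C$ with $n\ge2$ vertices.
2. Otherwise, for infinitely many $n$, some $n$-vertex $G\in\mathcal C$ has $\mathrm{lp}(G)\ge2^{\Omega(\sqrt n)}$ and $\mathrm{sdp}(G)\ge2^{n^{\Omega(1)}}$.

**Corollary 3.** The stable set polytopes of an odd-minor-closed class of graphs have extended formulations of polynomial size if and only if the class excludes a planar graph.

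Almost balanced graphs have $\gamma=1$, since $\mathbb G_2$ has two disjoint frustrated cycles. Part 1 of Theorem 2 also covers bounded treewidth, a bounded number of disjoint frustrated cycles, and graphs of bounded genus with a bounded number of frustrated faces. The proofs are assembled in §7.

## 4 Clamping, Pasting and Removing Singleton Potentials

**Lemma 4.** Let $G$ have $n$ vertices and $m$ edges.

1. Neither $\mathrm{lp}$ nor $\mathrm{sdp}$ increases on passing to a signed minor.
2. For $A\subseteq V$, we have $\mathrm{lp}(G)\le2^{|A|}\big(\mathrm{lp}(G-A)+O(n+m)\big)$.
3. $\mathrm{lp}(G)$ is at most the sum of $\mathrm{lp}(K)$ over the blocks $K$ of $G$.

*Proof.* Flipping is an affine isomorphism of $M(G)$, and deletion is a projection. Contracting an attractive edge $e$ corresponds to the face $t_e=0$. This proves (1).

Once the variables in $A$ are clamped, $t_e(x)$ is affine in $x$ for each edge meeting $A$. So each clamping has a formulation of size $\mathrm{lp}(G-A)+O(n+m)$. These polyhedra have the same recession cone, and (2) follows by taking the convex hull of their union (Balas, 1998).

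For (3), distributions on the blocks that have the same means at cut vertices can be glued along the block tree. ∎

Fix an orientation of each edge. For $e=uv$ and a real function $h$ on the vertices, put
$$(\delta h)_e=\tfrac12(h_u-\sigma_eh_v).$$
For a configuration $x$, the entry $(\delta x)_e$ is $\pm1$ if $e$ is violated and $0$ otherwise. Separate the two kinds of violation by the linear substitution
$$y_{e,\pm}=\tfrac12\big(t_e\pm(\delta x)_e\big).$$
Thus $y_{e,\pm}(x)$ indicates that $(\delta x)_e=\pm1$. Let
$$D(G)=\operatorname{conv}\{y(x):x\in\{\pm1\}^V\}+\mathbb R_+^{E\times\{+,-\}}.$$

**Lemma 5** (Removing singleton potentials). $M(G)=\{(x,t):x\in[-1,1]^V,\ y(x,t)\in D(G)\}$.

*Proof.* The inclusion $\subseteq$ is clear. For the converse, fix an energy $\Phi$ and minimize it subject only to $x\in[-1,1]^V$ and $y\ge0$. Let $(x^*,t^*)$ be optimal, with value $\Phi_0$. LP duality gives an identity
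$$\Phi=\Phi_0+c\cdot y+\sum_v\big(p_v(1-x_v)+p'_v(1+x_v)\big),\qquad c,p,p'\ge0,$$
in which every term after $\Phi_0$ vanishes at $(x^*,t^*)$. Let $x^0$ be a configuration minimizing $c\cdot y(x)$. On the right-hand set in the lemma, $\Phi\ge\Phi_0+c\cdot y(x^0)$.

Put $x_v=\operatorname{sign}x^*_v$ if $x_v^*\ne0$, and $x_v=x^0_v$ otherwise. The singleton terms vanish at $x$. Suppose that $c_{e,+}>0$ and $y_{e,+}(x)=1$, where $e=uv$. From $y^*_{e,+}=0\le y^*_{e,-}$ we get $x^*_u\le\sigma_ex^*_v$. From $y_{e,+}(x)=1$ we get $x^*_u\ge0\ge\sigma_ex^*_v$. Hence $x_u^*=x_v^*=0$, and so $y_{e,+}(x^0)=1$. The same argument applies to $(e,-)$.

Therefore $\Phi(x)\le\Phi_0+c\cdot y(x^0)$. Both sets thus have the same minimum for every energy, which proves equality. ∎

If $G$ is balanced then some configuration has $y=0$. So $D(G)$ is the nonnegative orthant and $\mathrm{lp}(G)=O(n+m)$.

For a subgraph $P$ and an assignment $\xi$ to some of its vertices, define $D(P\mid\xi)$ like $D(P)$, using only configurations that agree with $\xi$. This is a linear image of a face of $M(P)$, plus an orthant. It therefore has a formulation of size $\mathrm{lp}(P)+2|E(P)|$.

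## 5 Models on a Surface with Balanced Faces

**Definition 6.** A *ringed drawing* of $K$ with parameter $w$ consists of the following.

- A signed multigraph $\Gamma_0$, with $V(\Gamma_0)\subseteq V(K)$, is drawn in a connected surface of Euler genus at most $w$ with between $1$ and $w$ boundary circles. Each circle is a cycle of $\Gamma_0$. Each face is a disc bounded by a balanced cycle.
- $K$ is the union of edge-disjoint subgraphs called *cells* and *bags*.
- Each cell is connected and balanced, and is assigned its own face, which has at most three vertices. It contains these vertices and shares no others with $\Gamma_0$ or with another cell or bag. Each edge of the face has the sign of the paths in the cell between its ends.
- Each boundary edge $e$ has a bag $B_e$ containing its ends. Bags meet $\Gamma_0$ only in boundary vertices, and bags of different circles are disjoint.
- For each interval $I$ of edges on a circle, at most $w$ vertices lie both in a bag of $I$ and in a bag outside $I$.

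Bags may be large and may contain frustrated cycles.

**Proposition 7.** If $K$ has a ringed drawing with parameter $w$, then $D(K)$ has a formulation of size
$$|E(\Gamma_0)|^{O_w(1)}+O_w(1)\sum_P\big(\mathrm{lp}(P)+|E(P)|\big),$$
where $P$ ranges over the cells and bags.

Throughout this Section we fix such a drawing. Choose a vertex $r_i$ on each of its $q$ boundary circles.

### 5.1 Height Functions

**Lemma 8.** There are a linear map $\ell:\mathbb Z^{E(\Gamma_0)}\to\mathbb Z^d$, with $d\le3w$ and coefficients of absolute value at most $6$, and a function $b:\{\pm1\}^q\to\mathbb Z^d$, with the following properties.

1. Every configuration satisfies $\ell(\delta x)=b(x_{r_1},\dots,x_{r_q})$.
2. Let $z$ be an integer vector whose restriction to each face boundary is $\delta$ of some function. If $\ell(z)=b(\xi)$, then $z=\delta h$ for a function $h$ with odd integer values and $h_{r_i}=\xi_i$ for all $i$.

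*Proof.* Take a spanning tree $T$ containing all but one edge of each boundary circle. The faces are connected across the interior edges outside $T$, so choose a spanning tree $T^*$ of these adjacencies. By Euler's formula, the set $F$ of edges in neither tree has size at most $2w$.

Given $z$ and $\xi$, define $h$ by $h_{r_1}=\xi_1$ and $\delta h=z$ on $T$. Each $h_v$ is $\pm\xi_1$ plus twice a signed sum of $z$ along a path, so it is odd. Consider the equations
$$2(\delta h)_e=2z_e\quad(e\in F),\qquad h_{r_i}=\xi_i\quad(1\le i\le q).$$
They have the form $\ell(z)=b(\xi)$, and (1) holds because $z=\delta x$ gives $h=x$.

For (2), the vector $z-\delta h$ is supported on $T^*$. On a balanced cycle, $\delta$ of a function cannot have exactly one nonzero entry. If the support were nonempty, one of its leaves in $T^*$ would be a face contradicting this. ∎

### 5.2 Moves and Walks

A *move* in a face is an assignment $\mu$ to its vertices that violates exactly two of its edges. A *crossing* consists of an edge of $\Gamma_0$, a sign $\varepsilon=\pm1$, and a direction across that edge.

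A *walk* is a sequence of crossings in which consecutive crossings enter and leave a face through the two violated edges of a move $\mu$. Their signs must equal the corresponding entries of $\delta\mu$. A walk is *complete* if it is closed, or if it enters and leaves the surface at boundary edges. Walks may cross themselves and one another.

For a family of complete walks, let $z_e$ be the sum of the signs of all crossings of $e$. Each crossing is matched with one move in each face beside it. Hence, on the boundary of every face,
$$z=\sum_{\mu\text{ used in that face}}\delta\mu. \tag{1}$$
The *label* of a walk is the sum of $\varepsilon\,\ell(\mathbf 1_e)$ over its crossings.

### 5.3 The Dynamic Program

Each rule below produces one state from at most two others. A rule may carry *payloads* $(P,\xi)$, where $P$ is a cell or bag. A *derivation* is a finite tree of rule applications. Labels are restricted to entries of absolute value at most $12|E(\Gamma_0)|$.

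A *walk state* records the first crossing, last crossing and label of a walk. One rule starts a walk with a single crossing. Another extends it by a move $\mu$, with payload $(P,\mu)$ if that face carries a cell $P$.

For a set $I$ of boundary edges, let $\partial I$ consist of $r_1,\dots,r_q$ and all vertices that lie both in a bag of $I$ and in a bag outside $I$. A *patch state* is a triple $(I,\xi,\eta)$. Here $I$ is a union of at most $w'$ intervals, $\xi$ is an assignment to $\partial I$, and $\eta$ is a label. The constant $w'$ depends only on $w$ and is fixed in Lemma 9. The rules are as follows.

1. Produce $(\{e\},\xi,0)$ if $\xi$ does not violate $e$. The payload is $B_e$ with the values that $\xi$ gives it.
2. Take a walk state that enters at a boundary edge $e$ and leaves at another one $e'$. Choose an assignment to $\partial\{e\}\cup\partial\{e'\}$ whose $\delta$-values on $e,e'$ are the signs of these crossings. Produce the corresponding state with $I=\{e,e'\}$ and the walk's label. The payloads are $B_e$ and $B_{e'}$ with their assigned values.
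3. From a walk state whose first and last crossings coincide, produce a state with $I=\emptyset$ and any $\xi$. Its label counts the repeated crossing once.
4. Join two patch states with disjoint sets $I$ and compatible assignments, adding their labels.
5. Produce the *root* from a patch state in which $I$ contains every boundary edge and $\eta=b(\xi)$.

There are $|E(\Gamma_0)|^{O_w(1)}$ states and rules. Each cell or bag occurs in only $O_w(1)$ distinct payloads.

**Lemma 9** (Completeness). For a suitable $w'$, every configuration $x$ of $K$ has a derivation of the root in which each cell or bag occurs at most once as a payload, with an assignment agreeing with $x$.

*Proof.* On each face, flip vertices so that the boundary cycle is attractive. If $x$ is then nonconstant, take one move for each maximal interval of plus values, assigning plus to that interval and minus to the rest. Draw a chord cutting off each interval. These chords are disjoint, and a face with a cell has at most one, whose move equals $x$ on its vertices.

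The chords join to form disjoint closed curves and arcs between boundary edges. These are complete walks with $z=\delta x$. Each edge is crossed at most once, so all partial labels are within range. By Lemma 8(1), the total label passes rule 5.

It remains to organize the applications of rule 4. Form a graph whose vertices are the boundary edges. Join two if they are consecutive or are the ends of an arc. This graph is drawn in the surface. Adding a vertex in each hole gives components of diameter at most $3w$ and genus at most $w$. Its treewidth is therefore bounded in terms of $w$ (Eppstein, 2000).

Contract the arcs. The result has bounded treewidth and degree at most four, so it has bounded carving width (Bienstock, 1990). That is, its vertex set can be split recursively into two parts, down to single vertices, so that boundedly many edges leave each part. Each part is then a union of at most $w'$ intervals, for some $w'$ depending only on $w$. Combine the parts in this order, and add the closed curves last. ∎

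**Lemma 10** (Soundness). Take a derivation of the root. For each occurrence of a payload $(P,\xi)$, choose a configuration of $P$ extending $\xi$. Then $K$ has a configuration $x$ for which $y(x)$ is coordinatewise at most the sum of the $y$-vectors of the chosen configurations.

*Proof.* Each bag occurs exactly once. A vertex in two bags is recorded until those bags have been joined, so the bag configurations agree. They define $x$ on all bags.

The derivation also gives a family of complete walks. Their vector $z$ equals $\delta x$ on the boundary edges, satisfies (1), and passes rule 5. Lemma 8 gives an odd-valued $h$ with $\delta h=z$ and $h_{r_i}=x_{r_i}$. Propagating around each circle shows that $h=x$ on all boundary vertices.

Consider a cell $P$. Let $x^1,\dots,x^j$ be the configurations chosen for its occurrences, and let $g$ be a configuration violating none of its edges. By (1), on the vertices of its face,
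$$h=\alpha g+x^1+\dots+x^j$$
for some integer $\alpha$. Use this formula to extend $h$ to all of $P$. The values remain odd.

Set $x=\operatorname{sign}h$ on $\Gamma_0$ and on every cell. This agrees with the bags. If an edge $e$ of $P$ has $(\delta x)_e=1$, then $(\delta h)_e>0$, so $(\delta x^i)_e=1$ for some $i$. The case $(\delta x)_e=-1$ is symmetric. ∎

### 5.4 Proof of Proposition 7

Discard states that have no derivation, together with the rules that use them. Give each remaining rule a variable $\lambda_r\ge0$. Require that production minus consumption, counted with multiplicity, equals one at the root and zero at every other state.

For each distinct payload $(P,\xi)$, let $\Lambda_{P,\xi}$ be the sum of the variables of rules carrying it. Impose
$$y^{P,\xi}\in\Lambda_{P,\xi}\,D(P\mid\xi),\qquad y\ge\sum_{P,\xi}y^{P,\xi}.$$
The first condition is linear: multiply the right-hand sides in a formulation of $D(P\mid\xi)$ by $\Lambda_{P,\xi}$. When $\Lambda_{P,\xi}=0$, it still forces $y^{P,\xi}\ge0$. Since we use one copy for each distinct payload, the LP has the stated size.

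By Lemma 9, its projection contains $D(K)$. Conversely, fix $c\ge0$. Give a payload the cost $\min\{c\cdot y:y\in D(P\mid\xi)\}$, and give a rule the total cost of its payloads. Let $W(s)$ be the infimum of the costs of derivations of a state $s$. Every rule satisfies
$$W(\text{output})\le\text{cost of the rule}+\sum W(\text{inputs}).$$
Multiply by $\lambda_r$ and sum. This shows that every feasible point has $c\cdot y\ge W(\text{root})$. By Lemma 10, $W(\text{root})\ge\min_xc\cdot y(x)$. As $c\ge0$ was arbitrary, the projection equals $D(K)$. ∎

## 6 Structure of Models that Exclude a Doubled Grid

Throughout this Section, $G$ has $m$ edges, all repulsive, and has no $\mathbb G_k$ signed minor, where $k\ge2$. A subgraph is *light* if it has at most $2m/3$ edges.

**Proposition 11.** There is $w=w(k)$ for which $G$ has a set $A$ of at most $w$ vertices such that every block of $G-A$ is light, or is balanced, or has a ringed drawing with parameter $w$. In the last case $|E(\Gamma_0)|\le3m$, and all cells and bags are light.

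Below, *bounded* means bounded by a function of $k$. We choose a constant $\theta$ last, larger than all the bounds obtained, none of which depends on $\theta$.

### 6.1 Big Components and Clique Minors

A component of $G-S$ is *big* if more than $2m/3$ edges have an end in it. If some $S$ with $|S|<\theta$ leaves no big component, take $A=S$ and $w\ge\theta$.

Assume otherwise. The big component is unique and shrinks as $S$ grows. Orient each separation of order less than $\theta$ towards it. This defines a tangle, since three small sides together contain fewer than $m$ edges.

Let $A$ be bounded. In the big component of $G-A$, let each cut vertex $v$ point towards the big component of $G-A-v$. No two cut vertices point away from each other. Hence there is a *big block* $K$, such that $K-v$ lies in the big component of $G-A-v$ for every $v$. All other blocks are light.

For bounded $S\supseteq A$, let $L(S)$ be the part of $K$ in the big component of $G-S$. It is nonempty. It is also connected, since a path in $G-A$ between vertices of $K$ stays in $K$. Every subgraph of $K$ that avoids $L(S)$ is light.

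For large $l$, an odd $K_l$ minor contains $\mathbb G_k$, with attractive edges represented by paths of length two. We use the following result.

**Fact A** (Geelen et al., 2009). For each $l$ there is $s$ with this property. If a graph has a $K_s$ minor but no odd $K_l$ minor, then there is a set $A$ with $|A|<8l$ such that the block of $G-A$ meeting all branch sets disjoint from $A$ is bipartite.

Take $s>8l+2$. If our tangle controls a $K_s$ minor, then for $|S|<s$ every branch set disjoint from $S$ lies in the big component of $G-S$. The bipartite block in Fact A is then the big block, and Proposition 11 holds. From now on, assume that the tangle controls no $K_s$ minor.

### 6.2 Drawing the Big Block

A *layout* of a graph in a surface is a family of closed discs with disjoint interiors, each carrying a subgraph. These subgraphs are edge-disjoint and have the whole graph as their union. Certain vertices, the *nodes*, are marked on the boundaries of the discs whose subgraphs contain them. Two discs, or two subgraphs, meet only in common nodes.

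A disc is either a *cell*, with at most three nodes, or a *vortex*. A vortex has *depth at most $p$* if its subgraph has at most $p$ disjoint paths between any two complementary intervals of its nodes.

**Fact B** (Robertson and Seymour, 2003, (3.1)). For $\theta$ large in terms of $s$, there are a bounded set $A_0$ and a layout of $G-A_0$ in a surface of bounded genus, with boundedly many vortices of bounded depth. The layout is central for the tangle. In particular, for $S\supseteq A_0$ with $|S|<\theta$, the big component of $G-S$ contains a node.

A vortex of depth at most $p$, with nodes $v_1,\dots,v_n$ in order, has a path decomposition $X_1,\dots,X_n$ with $v_i\in X_i$ and $|X_i\cap X_{i+1}|\le p$ (Robertson and Seymour, 1990, (8.1)). We call the $X_i$ its *slices*, and assign each edge to one slice containing it.

**Lemma 12.** If $A_0\subseteq A\subseteq S$ are bounded and $K$ is the big block of $G-A$, then $L(S)$ contains a node.

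*Proof.* Otherwise $L(S)$ lies in the subgraph of one disc. If this is a cell, add its nodes to $S$. The big component then lies inside the cell, contrary to Fact B.

If it is a vortex, put $Z_i=X_i\cap X_{i+1}$ and $Z_0=Z_n=\emptyset$. Each $L(S\cup Z_i)$ lies to the left or to the right of $Z_i$. It lies to the right for $i=0$ and to the left for $i=n$, so it changes from right to left at some $i$. After deleting $S\cup Z_{i-1}\cup Z_i\cup\{v_i\}$, the big component lies in $X_i$ and contains no node. This again contradicts Fact B. ∎

Start with $A=A_0$ and restrict the layout to $K$, discarding discs with no edges. Since $K$ is 2-connected, each remaining disc has at least two nodes. Split each cell into its bridges, keeping together those bridges that attach to three nodes. Now each cell is a single edge, or has an interior component adjacent to all its nodes.

Let $\Gamma$ be the multigraph on the nodes formed by the boundaries of the discs. It is 2-connected, because a cut vertex of $\Gamma$ would separate $K$. Its faces are the discs and the remaining *regions*.

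Let $X$ be a bounded set of nodes. It cuts the boundary of each vortex into boundedly many intervals. By Menger's theorem, there is a bounded $X^+\supseteq A\cup X$ that separates these intervals from one another within each vortex. Thus the nodes of $L(X^+)$ lie in a single component $\beta(X)$ of $\Gamma-X$.

Lemma 12, applied to unions of such sets, shows that $\beta$ is well defined and shrinks as $X$ grows. It therefore defines a tangle in $\Gamma$, of any bounded order $\theta_1$ that we wish.

We arrange that this tangle is *respectful*. This means that every simple closed curve meeting $\Gamma$ only in a set $X$ of fewer than $\theta_1$ nodes bounds a disc avoiding $\beta(X)$. On the sphere this is automatic.

If a curve fails the condition, add $X^+$ to $A$, cut along the curve, and cap the resulting holes. Keep the surface containing $\beta(X)$, and restrict to the new big block. The curve was either noncontractible, or bounded a disc containing $\beta(X)$, so the Euler genus decreases. Each vortex splits into boundedly many vortices of no greater depth.

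This process stops after boundedly many steps, even though $\theta_1$ may depend on the current surface and number of vortices. At the end the tangle is respectful, and every face of $\Gamma$ is a disc bounded by a cycle.

### 6.3 Frustration Is Confined to Few Places

The *atoms* of $\Gamma$ are its vertices, edges and faces. Its *radial graph* joins each face to its incident vertices. For a closed radial walk $W$ of length less than $2\theta_1$, let $\operatorname{ins}(W)$ be the union of $W$ and the small discs bounded by its cycles. For distinct atoms $a,a'$, let $d(a,a')$ be half the least length of a walk with both atoms in $\operatorname{ins}(W)$, or $\theta_1$ if there is none.

We use the following results of Robertson and Seymour (1994, 1995a, 1995b). They are collected in Dvořák (2012).

**Fact C.**

1. $d$ is a metric.
2. For $2\le r\le\theta_1-3$, each atom $a$ has an *$r$-zone*. This is an open disc bounded by a cycle. It contains all atoms at distance less than $r$ from $a$, and its closure contains only atoms at distance at most $r+2$.
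3. If $\theta_1$ is large in terms of $r$, deleting the contents of an $r$-zone leaves a respectful tangle of order $\theta_1-O(r)$ that agrees with the old one. Distances do not increase, and they decrease by at most $O(r)$, with the zone counted as one face.
4. For each surface and each $t$ there is $R_0$ with this property. Suppose that $\theta_1\ge R_0$, the graph is 2-connected, and two vertices are marked on each of $t$ faces at pairwise distance at least $R_0$. If a forest containing the marked vertices can be drawn in the surface avoiding these faces, then the graph contains a forest inducing the same partition of the marked vertices.

In (4), 2-connectivity supplies the freeness hypothesis of the original statement. By (3), for bounded $X$ and $r$, the component $\beta(X)$ is never contained in an $r$-zone.

Give each boundary edge of a balanced cell the sign of the paths in that cell between its ends. A *spot* is an unbalanced cell, or a region bordered only by balanced cells whose boundary is frustrated. In either case $K$ has a frustrated cycle within the spot or the cells bordering it. Put $t=|E(\mathbb G_k)|$.

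**Lemma 13.** For some bounded $R$, there are no $t$ spots at distance at least $R$ from one another and from all vortices.

*Proof.* Suppose there are such spots. Successively delete the contents of a $6$-zone around the current face containing each vortex, and then around each spot. Call the result $\Gamma'$. It is 2-connected, and all its edges belong to cells. If $R$ and $\theta_1$ are large enough, Fact C(3) shows that the zones of the spots become faces at pairwise distance at least $R_0$.

Each such zone contains a frustrated cycle of $K$, lying in cells whose nodes are all inside the zone. Since $K$ is 2-connected, there are two disjoint paths from this cycle to the boundary nodes of the zone. Stop each at its first boundary node, and mark their two ends.

Draw $\mathbb G_k$ in a disc and remove a small disc from the middle of each edge. A homeomorphism of the surface takes these small discs to the $t$ zones, and the ends of the resulting half-edges to the marked nodes. Fact C(4) gives disjoint trees in $\Gamma'$, one for each vertex of $\mathbb G_k$.

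Realize the edges of these trees by paths through their cells. Any two boundary edges of a cell share a node, so different trees use different cells. We obtain disjoint connected subgraphs of $K$, and take a spanning tree of each.

A path from one of our frustrated cycles can meet these trees only at its marked end or in its last cell. A tree using that cell contains the marked end. Truncate the path when it first meets the tree.

For each edge of $\mathbb G_k$, the two corresponding trees are now joined through a private frustrated cycle, by paths of both signs. Flip vertices to make the trees attractive, and choose the required sign for each edge. This gives $\mathbb G_k$ as a signed minor, a contradiction. ∎

### 6.4 Building the Rings

Take all vortices and a maximal family of spots separated as in Lemma 13. Call these faces *poles*, adding an arbitrary face if there are none. Their number is bounded, and every vortex or spot is within distance $R$ of a pole.

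Start with $r=R+10$. While two poles are within distance $3r+20$, discard one and replace $r$ by $4r+20$. At the end $r$ is bounded, every vortex or spot is within distance $r-10$ of a pole, and the $(r+4)$-zones of the poles have disjoint closures.

Fix a pole $o$, and let $N$ be the set of nodes within distance $r$ of it. The union of the closed faces incident with $N$ lies in its zone and has connected interior. Filling its holes within the zone gives a closed disc $\Delta$, bounded by a cycle $C$ disjoint from $N$.

**Lemma 14.** Any two vertices of $C$ are joined by a radial path of bounded length in $\Delta$.

*Proof.* Consider the closed radial walks $W$ of length at most $2r$ with $o\in\operatorname{ins}(W)$, and retain those for which $\operatorname{ins}(W)$ is maximal. All these sets lie in the zone. Any two retained walks meet, since otherwise one would lie strictly inside a disc of the other.

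A vertex $u$ of $C$ shares a face with some $v\in N$. For some retained $W$ we have $v\in\operatorname{ins}(W)$, whereas $u\notin\operatorname{ins}(W)$. So $W$ passes through that face or through $v$. The retained walks lie in $\Delta$, and the claim follows. ∎

Take a shortest-path tree $T$ in the radial graph of $\Delta$, from one vertex of $C$ to all the others. Its paths have bounded length. It divides $\Delta$ into *sectors*, one for each edge $e$ of $C$.

Assign each cell in $\Delta$ to a sector that meets its interior. Assign each slice $X_i$ of a vortex in $\Delta$ to a sector that meets the vortex at the corner $v_i$. Let $B_e$ consist of everything assigned to the sector of $e$, together with the ends of $e$.

**Lemma 15.** For each interval $I$ of $C$, boundedly many vertices lie both in a bag of $I$ and in a bag outside $I$. Each bag is light.

*Proof.* The path $\pi$ of $T$ joining the ends of $I$ separates the sectors of $I$ from the others. It passes through each face at most once. A shared vertex lies on $\pi$, or is a node of a cell crossed by $\pi$, or lies in two consecutive vortex slices assigned to opposite sides. The last case occurs only in vortices crossed by $\pi$, and at boundedly many positions in each. This proves the first claim.

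Now take $I=\{e\}$. Let $S$ be the set of vertices that $B_e$ shares with the rest of $K$, which is bounded. Let $X$ consist of the nodes in $S$, on $\pi$, or on cells crossed by $\pi$. The connected set $L(S\cup X^+)$ either avoids $B_e$ or lies within it.

In the second case, Lemma 12 gives it a node strictly inside the sector. Then $\beta(X)$ lies in that sector, and hence in a zone, which is impossible. So $B_e$ is light. ∎

*Proof of Proposition 11.* Remove the interiors of the discs $\Delta$, and let $\Gamma_0$ be the remaining part of $\Gamma$. Every vortex and every spot, along with all faces bordering it, has been removed. So all edges of $\Gamma_0$ belong to balanced cells, and all its faces are balanced. Each cell contains an edge of $G$, so $|E(\Gamma_0)|\le3m$.

The remaining cells and the bags $B_e$ form a ringed drawing with bounded parameter. The bags are light by Lemma 15. A cell is light because, if $S$ consists of $A$ and its nodes, then $L(S)$ avoids it by Lemma 12. ∎

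## 7 Proofs of Theorems 1 and 2 and Corollary 3

*Proof of Theorem 1, upper bound.* Replace each attractive edge by a path of two repulsive edges. The original graph is a signed minor of the new one, so by Lemma 4 it suffices to treat the new graph. Subdivision does not create a $\mathbb G_{k+1}$ signed minor, since $\mathbb G_{k+1}$ has minimum degree greater than two.

Let $T(m)$ be the largest value of $\mathrm{lp}$ among graphs with at most $m$ edges, all repulsive, with no isolated vertices and no $\mathbb G_{k+1}$ signed minor. Given such a graph, apply Proposition 11. Use Lemma 4 to clamp $A$ and separate the blocks. Use Lemma 5 for a balanced block, and Lemma 5 with Proposition 7 for a block with a ringed drawing. We obtain
$$\mathrm{lp}(G)\le C\Big(m^a+\sum_iT(m_i)\Big),\qquad \sum_im_i\le m,\quad m_i\le2m/3,$$
where $C$ and $a$ depend only on $k$. Here the $m_i$ count the edges of the light blocks, cells and bags, which are edge-disjoint subgraphs. Their isolated vertices are absorbed in the polynomial term.

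Choose $b\ge a$ with $C(2/3)^{b-1}\le1/2$. Since $\sum_im_i^b\le(2/3)^{b-1}m^b$, induction gives $T(m)\le2Cm^b$. Finally, $m=O(n^2)$. ∎

*Proof of Theorem 1, lower bounds.* This is the standard crossing argument, as in Aboulker et al. (2019). By Lemma 4 it suffices to consider $\mathbb G_k$. Setting $t_e+t_{e'}=1$ on each parallel pair gives a face of $M(\mathbb G_k)$. This face is the marginal polytope of the grid. The marginal polytope of any minor of the grid is a projection of one of its faces.

Use $0/1$ variables. The zero set of the pairwise function $(a+b+c-2d)^2$ enforces $c=a\oplus b$. Its graph is a triangle $abc$ with $d$ inside. Place a vertex $c$ inside a four-cycle $aba'b'$, and use this gadget on the triangles $abc$, $ba'c$ and $a'b'c$. The resulting planar gadget enforces $a'=a$ and $b'=b$, and has an edge recording the product $ab$.

Arrange $j=\Omega(k)$ wires so that every two cross at one such gadget. The resulting graph is a minor of the $k\times k$ grid. A face of its marginal polytope projects onto the correlation polytope of $K_j$. That polytope requires LP size $2^{\Omega(j)}$ (Fiorini et al., 2015) and semidefinite size $2^{j^{\Omega(1)}}$ (Lee et al., 2015). ∎

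*Proof of Theorem 2.* If $\mathcal C$ excludes a planar signed graph, then it excludes some $\mathbb G_k$, so $\gamma$ is bounded on $\mathcal C$. Otherwise $\mathcal C$ contains every $\mathbb G_k$, which has $k^2$ vertices. Apply Theorem 1. ∎

*Proof of Corollary 3.* Make every edge of $G$ repulsive. Excluding a planar odd minor then bounds $\gamma(G)$. The equations $y_{e,+}=0$ forbid both ends of an edge from being $+1$. They define a face of $M(G)$ whose projection is affinely equivalent to the stable set polytope. Theorem 1 gives the upper bound. Conversely, stable set polytopes of planar graphs have superpolynomial extension complexity (Avis and Tiwary, 2015). ∎

## 8 Discussion

For signed-minor-closed classes with arbitrary singleton potentials, Theorem 2 identifies exactly when a tight LP of polynomial size exists. It also shows that semidefinite programs of polynomial size reach no further classes.

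Three limitations remain. We have not made the exponent $f(k)$ explicit. We have not given an algorithm for finding the decomposition, so we do not claim the algorithmic conjecture of Fiorini, Kober and McFarland. Finally, our LP uses auxiliary variables that describe curves, and it is not a level of the Sherali–Adams hierarchy. We do not know whether a fixed level is tight for all models in which every two frustrated cycles meet, the natural next case after almost balanced models.

## References

- P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif (2019). Extension complexity of the correlation polytope. *Oper. Res. Lett.* 47.
- D. Avis and H. R. Tiwary (2015). On the extension complexity of combinatorial polytopes. *Math. Program.* 153.
- E. Balas (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89.
- D. Bienstock (1990). On embedding graphs in trees. *J. Combin. Theory B* 49.
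- V. Chandrasekaran, N. Srebro and P. Harsha (2008). Complexity of inference in graphical models. *UAI*.
- M. Choi, M. Gorsky, G. Kim, C. McFarland and S. Wiederrecht (2025). Odd-Cycle-Packing-treewidth: on the maximum independent set problem in odd-minor-free graph classes. arXiv:2511.10019.
- M. Conforti, S. Fiorini, T. Huynh, G. Joret and S. Weltge (2020). The stable set problem in graphs with bounded genus and bounded odd cycle packing number. *SODA*.
- M. Conforti, S. Fiorini, T. Huynh and S. Weltge (2022). Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. *Math. Program.* 192.
- Z. Dvořák (2012). A stronger structure theorem for excluded topological minors. arXiv:1209.0129.
- D. Eppstein (2000). Diameter and treewidth in minor-closed graph families. *Algorithmica* 27.
- S. Fiorini, G. Joret, S. Weltge and Y. Yuditsky (2025). Integer programs with bounded subdeterminants and two nonzeros per row. *J. ACM* 72.
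- S. Fiorini, S. Kober and C. McFarland (2026). Odd faces as a parameter for maximum independent set in embedded graphs. arXiv:2611.21256.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62.
- J. Geelen, B. Gerards, B. Reed, P. Seymour and A. Vetta (2009). On the odd-minor variant of Hadwiger's conjecture. *J. Combin. Theory B* 99.
- A. M. H. Gerards (1989). A min-max relation for stable sets in graphs with no odd-$K_4$. *J. Combin. Theory B* 47.
- B. Guenin (2001). A characterization of weakly bipartite graphs. *J. Combin. Theory B* 83.
- P. Hammer, P. Hansen and B. Simeone (1984). Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Program.* 28.
- J. Lee, P. Raghavendra and D. Steurer (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.
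- R. K. Martin, R. Rardin and B. Campbell (1990). Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38.
- S. Morell, I. Seidel and S. Weltge (2021). Minimum-cost integer circulations in given homology classes. *SODA*.
- N. Robertson and P. Seymour. Graph Minors IX (1990), XI (1994), XII (1995a), XIV (1995b) and XVI (2003). *J. Combin. Theory B* 49, 60, 64, 65 and 89.
- A. Weller (2016). Characterizing tightness of LP relaxations by forbidding signed minors. *UAI*.
- A. Weller, M. Rowland and D. Sontag (2016). Tightness of LP relaxations for almost balanced models. *AISTATS*.
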